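\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\U}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\pe}{\mathtt p}
\newcommand{\map}{\widehat\theta}
\newcommand{\Bm}{B_{\mathrm{mat}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The best norm for the high-dimensional Laplace approximation,\\
with application to Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

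\begin{document}
\maketitle

\begin{abstract}
Katsevich and Spokoiny bound the total variation error of the Laplace
approximation (LA) in terms of a matrix, that is, a Euclidean norm, which the
user is free to choose. We ask what the bound becomes when the norm is chosen as
well as possible, Euclidean or not. We extend the bound to all norms and
determine its minimum up to absolute constants. For a slowly varying third
derivative, the minimum is the Frobenius norm of that tensor plus its largest
partial trace. It matches, from above and below, the largest LA error over all
stronger Gaussian priors with the same posterior mode, and a semidefinite program
computes it up to a constant factor. The best matrix can be worse by a factor
$p^{2/3}$ in dimension $p$, and this exponent is sharp. In a Poisson inverse
problem with $n$ observations and $r$ informative coordinates, the best matrix
gives $r^{3/2}/\sqrt n$, while the best norm gives the true error $r/\sqrt n$.
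\end{abstract}

\noindent\textbf{AMS 2020 Subject Classification:} 62F15, 62E17, 60E15

\smallskip
\noindent\textbf{Keywords:} Laplace approximation, effective dimension,
Dvoretzky dimension, Bayesian inverse problems

\section{Introduction}

A posterior $\pi_f\propto e^{-f}$ on $\R^p$ is often replaced in computations by
its Laplace approximation (LA)
\[
\gamma_f=\mathcal N(\map,\D_G^{-2}),\qquad \map=\arg\min f,\qquad
\D_G^2=\nabla^2f(\map).
\]
When $p$ is large, a guarantee for this replacement depends heavily on the norm
in which $\nabla^3f$ is measured. Katsevich and Spokoiny~\cite{KS} made that norm
a free parameter. They proved that, up to tail terms,
\begin{equation}\label{KS}
\TV(\pi_f,\gamma_f)\lesssim\tau_3(\D)\,\pe(\D),\qquad
\tau_3(\D)=\sup_{\theta\in\U}\|\nabla^3f(\theta)\|_\D,\quad
\pe(\D)=\Tr(\D_G^{-2}\D^2).
\end{equation}
Here $\U$ is a neighborhood of $\map$, and $\D$ ranges over a large class of
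matrices normalized by $\|\D_G^{-1}\D\|=1$. The bound of~\cite{K1} is the case
$\D=\D_G$, and that of~\cite{KGB} is the case $\D\propto I$. The bound
of~\cite{S} uses a third matrix and a higher power of the effective dimension
$\pe(\D)$.

In~\cite{KS}, the matrix is tuned within a one-parameter family in one model, and
this already gains a power of the sample size. It is natural to ask where such
tuning ends. \emph{What is the value of the bound in the best possible norm, and
what property of the posterior does this value measure?}

There is no reason to confine the question to the norms $\|\D\cdot\|$. We first
show that~\eqref{KS} extends to every norm, with $\pe(\D)$ replaced by the
Dvoretzky dimension. Let $B$ be the infimum of the resulting bounds, and let $T$
be $\nabla^3f(\map)$ in coordinates in which $\D_G=I$. If $f$ is convex and
$\nabla^3f$ varies slowly over the bulk of $\gamma_f$, our answer is
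\begin{equation}\label{main}
B\asymp\|T\|_F+\max_P\|T[P]\|,\qquad
1\wedge B\asymp\sup_{Q\succeq0}\TV(\pi_{f_Q},\gamma_{f_Q}).
\end{equation}
The constants are absolute. The maximum is over orthogonal projections $P$, the
vector $T[P]$ is the trace of $T$ over the range of $P$, and
$f_Q(\theta)=f(\theta)+\frac12(\theta-\map)^\top Q(\theta-\map)$.

The second relation can be read as follows. Strengthening a Gaussian prior while
keeping the mode fixed leaves $\nabla^3f$ unchanged and shrinks the LA. A bound
of the type~\eqref{KS} therefore controls all the posteriors $\pi_{f_Q}$ at once.
Our result says that, once all norms are allowed, this is the \emph{only} source
of slack. The same is far from true for matrices.

The contributions of the paper are as follows.
\begin{enumerate}
\item We prove an LA bound in an arbitrary norm (Theorem~\ref{thm:TV}) and find
its minimum over all norms (Theorem~\ref{thm:opt}).
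\item We identify the minimum with the worst LA error under added Gaussian
regularization (Theorem~\ref{thm:sharp}), and estimate it in polynomial time
(Proposition~\ref{prop:sdp}).
\item We show that restricting to matrices costs a factor of order $p^{2/3}$ in
the worst case, and leads to a quantity that is as hard to approximate as a
tensor operator norm (Theorem~\ref{thm:mat}).
\end{enumerate}

\subsection{Application to an inverse problem}

The model of~\cite{KS} has $n$ exponential family observations of a function
smoothed to order $\beta$, and a Gaussian prior with precisions $k^{2\gamma}$ on
$p$ basis coefficients. About $r=p\wedge n^{1/(2\beta+2\gamma)}$ coefficients are
informed by the data. For large $p$, the bound of~\cite{KS} tends to zero when
$2\beta+2\gamma>2+\sqrt2$.

For Poisson data and a cosine basis, we solve both optimization problems. The
best of all matrices gives $r^{3/2}/\sqrt n$, which lowers the threshold to $3$.
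The best of all norms gives $r/\sqrt n$, which lowers it to $2$ and is the true
order of the error. So the gap between matrices and norms already appears in the
model for which~\eqref{KS} was designed.

\subsection{Related work}

The closest work is~\cite{KS}. As there, our upper bound rests on the
log-Sobolev argument of~\cite{KGB}. The free matrix has since been used for
skew-symmetric approximations in~\cite{PK}, and higher order approximations are
constructed in~\cite{KK}. We know of no earlier determination of the optimum,
over matrices or over norms.

For one fixed prior, the leading term of the LA error is governed by the
fluctuations of the cubic Taylor term under $\gamma_f$; see~\cite{De,K2} and the
recent analysis of regression models in~\cite{Pi}. That term has order
$\|T\|_F+\|T[I]\|$, and it predicts the rate $r/\sqrt n$ above. It does not say
whether any norm yields a comparable bound, which is the question here.

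The main step is to construct a norm that attains the first relation
in~\eqref{main}. We borrow an idea from the solution of Talagrand's convexity
problem by Hua, Song and Tudose~\cite{HST}: softmax weights, selected by a
variational problem, split a Gaussian into strongly log-concave pieces with
controlled means. We use a different variational problem, whose solution is the
norm itself. The second relation in~\eqref{main} has an analogue in
combinatorics, where an optimized norm bound captures hereditary discrepancy
rather than discrepancy~\cite{MNT}.

\subsection*{Organization}
Section~\ref{sec:gen} states the general results, compares norms with matrices,
and proves Theorem~\ref{thm:opt}. Section~\ref{sec:inv} treats the inverse
problem. The remaining proofs are in the appendices.

\subsection*{Notation}
Throughout, $Z\sim\mathcal N(0,I_p)$, and $\|\cdot\|$ is the Euclidean or
operator norm. All tensors are real, symmetric and of order three. We write
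\[
T[A]=\Big(\sum_{j,k}T_{ijk}A_{jk}\Big)_{i},\quad T[v,w]=T[vw^\top],\quad
T[u,v,w]=\langle u,T[v,w]\rangle,\quad \|T\|_F^2=\sum_{i,j,k}T_{ijk}^2.
\]
The norm $\|T\|_\D$ is the supremum of $T[u,v,w]$ over
$\|\D u\|=\|\D v\|=\|\D w\|=1$, and $\|T\|=\|T\|_I$. By Banach's theorem on
symmetric multilinear forms, one may take $u=v=w$. Norms are allowed to be
degenerate, so ``norm'' always means seminorm.

\section{Main results in the general setting}\label{sec:gen}

After the set-up in Section~\ref{sec:setup}, we state the TV bound in
Section~\ref{sec:TV} and optimize it in Section~\ref{sec:opt}.
Section~\ref{sec:comp} contains the comparison with matrices, and
Section~\ref{sec:proof} the construction of the norm.

\subsection{Set-up}\label{sec:setup}

Let $f\in C^3(\R^p)$ be convex, with minimizer $\map$ and
$\D_G^2=\nabla^2f(\map)\succ0$. The TV distance is unchanged by the substitution
$z=\D_G(\theta-\map)$. In this section we therefore assume
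\[
\map=0,\qquad f(0)=0,\qquad \D_G=I.
\]
We call $\U\subseteq\R^p$ \emph{admissible} if it is closed, convex, symmetric
about $0$, has nonempty interior, and $\nabla^2f\succeq I/2$ on $\U$. The Hessian
condition follows from the local condition in~\cite[Corollary 2.6]{KS}. We put
\[
\eta(\U)=\mathbb P(Z\notin\U/3).
\]

\begin{definition}[Effective dimension of a norm]
For a nonzero norm $N$, let
\[
\alpha(N)=\sup_{\|v\|=1}N(v),\qquad \pe(N)=\E N(Z)^2/\alpha(N)^2.
\]
If $\alpha(N)=1$, let $\tau_3(\U,N)$ be the infimum of all $\tau$ such that
$\|\nabla^3f(z)[v,v]\|\le\tau N(v)^2$ for all $z\in\U$ and $v\in\R^p$.
\end{definition}

Up to an absolute constant, $\pe(N)$ is the Dvoretzky dimension of $N$, familiar
from Milman's work on almost Euclidean sections. If $N=\|\D\cdot\|$ and
$\|\D\|=1$, then $\pe(N)=\pe(\D)$ and $\tau_3(\U,N)\le\tau_3(\D)$. The latter is
only an inequality because $\tau_3(\U,N)$ uses $N$ in two arguments of
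$\nabla^3f$ and the larger norm $\|\cdot\|$ in the third.

The optimized bound is
\[
B(\U)=\inf_{\alpha(N)=1}\tau_3(\U,N)\,\pe(N).
\]
It is convenient to absorb $\tau_3$ into the norm. Say that $N$
\emph{dominates} a family $\cT$ of tensors if $\|T[v,v]\|\le N(v)^2$ for all
$T\in\cT$ and all $v$, and let
\begin{equation}\label{defB}
B(\cT)=\inf\{\E N(Z)^2:\ N\text{ dominates }\cT\}.
\end{equation}
Then $B(\U)=B(\{\nabla^3f(z):z\in\U\})$. For one tensor we write $B(T)$.

\begin{definition}[Worst error under added regularization]
For $Q\succeq0$, let $f_Q(z)=f(z)+\frac12z^\top Qz$. Write $\pi_Q$ for
$\pi_{f_Q}$ and $\gamma_Q=\mathcal N(0,(I+Q)^{-1})$ for its LA. Set
\[
\TV^*(f)=\sup_{Q\succeq0}\TV(\pi_Q,\gamma_Q).
\]
\end{definition}

If the prior is Gaussian, the $\pi_Q$ are exactly the posteriors obtained from
Gaussian priors that have at least the same precision and give the same mode.

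\subsection{TV accuracy of the LA in an arbitrary norm}\label{sec:TV}

\begin{theorem}\label{thm:TV}
For every admissible $\U$,
\[
\TV(\pi_f,\gamma_f)\le\TV^*(f)\le4B(\U)+4\eta(\U).
\]
In particular, $B(\U)$ may be replaced by $\tau_3(\U,N)\pe(N)$ for any norm with
$\alpha(N)=1$.
\end{theorem}

The proof is in Appendix~\ref{app:TV}. The only tail term is Gaussian, so no
separate concentration theorem for $\pi_f$ is needed. This is useful because
$\U$ need not be an ellipsoid.

\subsection{The optimized bound}\label{sec:opt}

The \emph{largest partial trace} of a tensor is
\[
\kappa(T)=\max_{P}\|T[P]\|=\max_{0\preceq\Sigma\preceq I}\|T[\Sigma]\|.
\]
The two maxima agree because the orthogonal projections $P$ are the extreme
points of $\{0\preceq\Sigma\preceq I\}$. Let
\[
H(T)=\|T\|_F+\kappa(T).
\]
The next theorem evaluates~\eqref{defB} for every bounded family. It is our main
result.

\begin{theorem}\label{thm:opt}
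Let $\cT$ be a nonempty bounded family of tensors, and put
\[
g(v)=\sup_{T\in\cT}\|T[v,v]\|,\qquad \bar g=(\E g(Z)^2)^{1/2},\qquad
\kappa=\sup_{T\in\cT}\kappa(T).
\]
Then
\begin{equation}\label{opt}
\max(\bar g/\sqrt5,\ \kappa)\le B(\cT)\le\bar g+\kappa.
\end{equation}
For a single tensor, $H(T)/3\le B(T)\le2H(T)$.
\end{theorem}

The substance is the upper bound. The function $\sqrt g$ is in general not
convex, and $\bar g$ describes only its values at typical Gaussian points. The
theorem provides a norm that lies above $\sqrt g$ \emph{everywhere}, at an
additional cost of at most $\kappa$.

We next show that the optimized bound is attained by an actual LA error. Let
$T=\nabla^3f(0)$, and measure the variation of the third derivative by
\[
\Delta(\U)=B(\{\nabla^3f(z)-T:z\in\U\}).
\]
Any convenient norm can be used to bound $\Delta(\U)$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c_0,c>0$ with the following property. Let
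$H=H(\nabla^3f(0))$, and suppose that an admissible $\U$ satisfies
\begin{equation}\label{slow}
\Delta(\U)\le c_0H,\qquad \eta(\U)\le c_0(1\wedge H).
\end{equation}
Then $H/3\le B(\U)\le3H$, and
\[
c\,(1\wedge H)\le\TV^*(f)\le16\,(1\wedge H).
\]
\end{theorem}

See Appendix~\ref{app:TV} for the proof. Any bound on the LA error that does not
increase when $f$ is replaced by $f_Q$ is at least $\TV^*(f)$.
Under~\eqref{slow}, the optimized norm bound is therefore the best bound with
this property, up to an absolute constant.

Condition~\eqref{slow} holds in the classical regime. Suppose the negative log
posterior is $nf_0$, with $f_0$ fixed and with nonzero third derivative at the
mode. Take $\U$ to be a small fixed ellipsoid in the original coordinates. Then
$\Delta(\U)/H$ is small and independent of $n$, while $H\asymp n^{-1/2}$ and
$\eta(\U)$ is exponentially small. Appendix~\ref{app:inv} verifies~\eqref{slow}
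in a model with arbitrarily large $p$.

\begin{remark}[Regularization can hurt]
The supremum over $Q$ cannot be dropped. Let $p=2d+1$, write $z=(z_0,x,y)$ with
$x,y\in\R^d$, and take $T[z,z,z]=n^{-1/2}z_0(\|x\|^2-\|y\|^2)$. Then $T[I]=0$,
$\|T\|_F\asymp\sqrt{d/n}$ and $\kappa(T)\asymp d/\sqrt n$. For a smooth $f_0$ and
large $n$, the LA error is of order $\sqrt{d/n}$ by the leading order formula
of~\cite{K2}, whereas $\TV^*(f)\asymp d/\sqrt n$. This is the largest possible
ratio at leading order, since always $\kappa(T)\le\sqrt p\,\|T\|_F$.
\end{remark}

Evaluating $\|T\|_\D$ for a single $\D$ is NP-hard~\cite{HL}. The optimum over
all norms can nevertheless be estimated efficiently.

\begin{proposition}\label{prop:sdp}
Let
\[
s(T)=\min\{\Tr W:\ W\succeq0,\ \ \|T[A]\|^2\le\Tr(WA^2)\text{ for all symmetric }A\}.
\]
Then $\kappa(T)\le\sqrt{s(T)}\le4\kappa(T)$. Consequently,
\[
\tfrac1{12}\big(\|T\|_F+\sqrt{s(T)}\big)\le B(T)\le2\big(\|T\|_F+\sqrt{s(T)}\big).
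\]
\end{proposition}

The constraint compares two quadratic forms in $A$ and is affine in $W$. It is
thus one linear matrix inequality of size $p(p+1)/2$, and $s(T)$ is the value of
a semidefinite program. The first assertion is an application of the little
noncommutative Grothendieck inequality; see Appendix~\ref{app:comp}.

\subsection{Comparison to prior work}\label{sec:comp}

For every $\U\ni0$ and every $\D$, the product in~\eqref{KS} is at least
\begin{equation}\label{Bmat}
\Bm(T)=\inf_{\D\succ0,\,\|\D\|=1}\|T\|_\D\,\pe(\D)
=\inf\big\{\|A\|^{1/2}\Tr A:\ A\succ0,\ |T[v,v,v]|\le(v^\top Av)^{3/2}\ \forall v\big\},
\end{equation}
where $T=\nabla^3f(0)$. The second form follows on setting
$A=\|T\|_\D^{2/3}\D^2$. The same lower bound applies to the variant in~\cite{KS}
that uses a Lipschitz constant of the Hessian at the mode. Thus $\Bm(T)$ limits
what the bounds of~\cite{KGB,K1,S,KS} can give under any tuning.

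\begin{theorem}\label{thm:mat}
\begin{enumerate}
\item[(i)] For every tensor on $\R^p$,
\[
B(T)\le\Bm(T)\le p^{2/3}\|T\|_F\le2p^{2/3}B(T).
\]
\item[(ii)] If $T[v,v,v]=v_1^3+p^{-1/2}\sum_{i\ge2}v_i^3$, then $B(T)\le\sqrt6$
and $\Bm(T)\ge p^{2/3}$.
\item[(iii)] Let $T$ be a tensor on $\R^p$ with $\max|T_{ijk}|=1$. Define $T'$ on
$\R^p\times\R^{p^2}$ by the cubic form $(v,u)\mapsto T[v,v,v]+\sum_iu_i^3$. Then
\[
p^2\|T\|^{1/3}\le\Bm(T')\le2p^2\|T\|^{1/3}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:comp}. By (i) and (ii), the worst-case price
of using matrices is of order exactly $p^{2/3}$, and it is already paid for a
product posterior. By (iii), a polynomial-time constant-factor approximation of
$\Bm$ would give one for the tensor operator norm. See~\cite{HM} for conditional
hardness results for the latter problem.

\begin{remark}
The gain is not explained by our treatment of the third argument of $\nabla^3f$.
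If a Euclidean norm $(v^\top Av)^{1/2}$ dominates the tensor in (ii), then
$A_{ii}\ge T_{iii}$ for all $i$, and so $\Tr A\ge\sqrt p$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:proof}

We use three standard facts here and in the appendices.
\begin{enumerate}
\item[(G1)] (Anderson's inequality.) If $X\sim\mathcal N(0,\Sigma)$ with
$\Sigma\preceq I$, then $\mathbb P(X\in K)\ge\mathbb P(Z\in K)$ for every closed
symmetric convex $K$. Hence $\E N(X)^k\le\E N(Z)^k$ for every norm and $k>0$.
\item[(G2)] (Brascamp--Lieb inequality~\cite{BL}.) If a probability density $\mu$
equals $e^{-\|z\|^2/(2s)}$ times a log-concave function, then
$\operatorname{Var}_\mu F\le s\,\E_\mu\|\nabla F\|^2$ for locally Lipschitz $F$.
In particular, $\operatorname{Cov}(\mu)\preceq sI$.
\item[(G3)] Every norm satisfies $\alpha(N)^2\le\E N(Z)^2$ and
$\E N(Z)^4\le5(\E N(Z)^2)^2$.
\end{enumerate}
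For (G3), note that $N\ge|\langle y,\cdot\rangle|$ for some $y$ with
$\|y\|=\alpha(N)$, and that (G2) gives
$\operatorname{Var}N(Z)^2\le4\alpha(N)^2\E N(Z)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose $N$ dominates $\cT$. Then $\bar g\le\sqrt5\,\E N(Z)^2$ by (G3). For
$T\in\cT$ and a projection $P$, (G1) gives
$\|T[P]\|=\|\E T[PZ,PZ]\|\le\E N(Z)^2$. This proves the lower bound
in~\eqref{opt}.

For the upper bound we may assume $g\not\equiv0$. The function $g$ is continuous,
and $g(tv)=t^2g(v)$ for $t\in\R$. If a probability measure $\mu$ has mean $x$ and
covariance $\Sigma\preceq I$, then $T[x,x]=\E_\mu T[z,z]-T[\Sigma]$. Therefore
\begin{equation}\label{jensen}
g(x)\le\E_\mu g+\kappa.
\end{equation}

\emph{Step 1: a variational problem.} Fix $k\ge2$, $\varepsilon>0$ and points
$x_1,\dots,x_k$ with $g(x_i)=1$. Given $y_1,\dots,y_k\in\R^p$, set $y_{-i}=-y_i$
and $x_{-i}=-x_i$. Sums and maxima below run over $i\in\{\pm1,\dots,\pm k\}$.
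Define
\[
N(z)=\max_i\langle y_i,z\rangle,\qquad
S(z)=\varepsilon\log\sum_ie^{\langle y_i,z\rangle/\varepsilon},\qquad
w_i(z)=e^{(\langle y_i,z\rangle-S(z))/\varepsilon}.
\]
Then $N$ is a norm, $S$ is even and convex, $S\ge N$, and $\sum_iw_i=1$. Since
$e^t+e^{-t}\ge2$, we also have $S\ge\varepsilon\log(2k)\ge\varepsilon$.

Let $J=\E S(Z)^2$. As a function of $(y_1,\dots,y_k)$, it is continuously
differentiable and at least $\max_i\|y_i\|^2$. It therefore has a minimizer
subject to the affine constraints $\langle y_i,x_i\rangle=1$. Fix such a
minimizer. Then $N(x_i)\ge1$ for all $i$. For $i>0$, the identity
$w_{-i}(z)=w_i(-z)$ gives
\[
\nabla_{y_i}J=2\,\E[S(Z)(w_i(Z)-w_{-i}(Z))Z]=4\,\E[S(Z)w_i(Z)Z].
\]
By optimality, this vector is a multiple of $x_i$.

\emph{Step 2: log-concave pieces.} Let $b_i=\E[S(Z)w_i(Z)]>0$, and let $\mu_i$
have density $Sw_i/b_i$ with respect to $\mathcal N(0,I)$. By Step 1, and by
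symmetry when $i<0$, the mean of $\mu_i$ is $t_ix_i$ for some $t_i\in\R$. Next,
\[
-\log(S(z)w_i(z))=\varphi(S(z))-\langle y_i,z\rangle/\varepsilon,\qquad
\varphi(t)=t/\varepsilon-\log t.
\]
The function $\varphi$ is convex and nondecreasing on $[\varepsilon,\infty)$,
where $S$ takes its values. Hence $Sw_i$ is log-concave, and
$\operatorname{Cov}(\mu_i)\preceq I$ by (G2). Now~\eqref{jensen} yields
\[
t_i^2=g(t_ix_i)\le\E_{\mu_i}g+\kappa.
\]

\emph{Step 3: the value of the minimum.} We estimate $\sum_ib_it_i$ in two ways.
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_ib_it_i\Big)^2\le\sum_ib_i\sum_ib_it_i^2
\le\E S(Z)\cdot\E[S(Z)(g(Z)+\kappa)]\le J\,(\bar g+\kappa).
\]
On the other hand, $t_i=\langle y_i,t_ix_i\rangle=\E_{\mu_i}\langle y_i,z\rangle$,
and
\[
\sum_iw_i(z)\langle y_i,z\rangle=S(z)+\varepsilon\sum_iw_i(z)\log w_i(z)
\ge S(z)-\varepsilon\log(2k).
\]
Multiplying by $S(z)$ and taking the Gaussian expectation gives
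$\sum_ib_it_i\ge J-\varepsilon\log(2k)\sqrt J$. Together, the two estimates give
\begin{equation}\label{finite}
(\E N(Z)^2)^{1/2}\le\sqrt J\le\sqrt{\bar g+\kappa}+\varepsilon\log(2k).
\end{equation}

\emph{Step 4: passage to the limit.} Take a sequence $x_1,x_2,\dots$ that is
dense in $\{g=1\}$. Let $N_k$ be the norm constructed from its first $k$ terms
with $\varepsilon=1/k$. By~\eqref{finite} and (G3), the $N_k$ are uniformly
Lipschitz, so a subsequence converges locally uniformly to a norm $N_\infty$. We
have $N_\infty(x_i)\ge1$ for all $i$. By continuity and homogeneity,
$N_\infty^2\ge g$ everywhere. Fatou's lemma gives
$\E N_\infty(Z)^2\le\bar g+\kappa$, which completes the proof of~\eqref{opt}.

For a single tensor, $\bar g^2=2\|T\|_F^2+\|T[I]\|^2$, because
$\E(Z^\top AZ)^2=2\Tr A^2+(\Tr A)^2$ for symmetric $A$. Thus
\begin{equation}\label{single}
\max\big(\sqrt{2/5}\,\|T\|_F,\ \kappa(T)\big)\le B(T)\le\sqrt2\,\|T\|_F+2\kappa(T),
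\end{equation}
and the last assertion follows.
\end{proof}

\section{Application to a generalized linear inverse problem}\label{sec:inv}

We recall the model of~\cite{KS} in Section~\ref{sec:invsetup}, and compare the
best norm with the best matrix in Section~\ref{sec:invres}. The proofs are in
Appendix~\ref{app:inv}. In this section and that appendix, implied constants may
depend on everything except $n$ and $p$.

\subsection{Set-up}\label{sec:invsetup}

The forward operator satisfies $\mathcal R\phi_k=\sqrt{\lambda_k}\,\psi_k$, where
$(\phi_k)$ and $(\psi_k)$ are orthonormal in $L^2[0,1]$ and
$\lambda_k\asymp k^{-2\beta}$. The unknown function is modeled as
$\sum_{k\le p}\theta_k\phi_k$. Its image at the point $j/n$ is $R_j^\top\theta$,
where $R_j^\top$ is the $j$th row of the matrix
$R=(\sqrt{\lambda_k}\psi_k(j/n))_{j\le n,\,k\le p}$. This value is the natural
parameter of an observation $Y_j$ from an exponential family. The log partition
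function $h$ is smooth on $\R$, with $h''>0$. Under the prior
$\mathcal N(0,\diag(k^{-2\gamma}))$, the negative log posterior is
\[
f(\theta)=L(\theta)+\frac12\sum_{k=1}^pk^{2\gamma}\theta_k^2,\qquad
L(\theta)=\sum_{j=1}^n\big[h(R_j^\top\theta)-Y_jR_j^\top\theta\big].
\]
We work under the assumptions of~\cite[Section 3.1]{KS}.

\begin{assumption}\label{ass}
(a) $\sup_k\|\psi_k\|_\infty\lesssim1$. (b) For some $\lambda\in\R$ and all
$F=\sum_{k\le p}u_k\psi_k$,
\[
\Big|\sum_{j=1}^nF(j/n)^2-n\|u\|^2\Big|\lesssim\sum_{k\le p}k^\lambda u_k^2.
\]
(c) $\max_j|R_j^\top\map|\lesssim1$.
\end{assumption}

\begin{remark}\label{rk:lambda}
The left side in (b) is at most
$\int_0^1|(F^2)'|\le\|F\|_{L^2}^2+\|F'\|_{L^2}^2$. Hence $\lambda=2$ works for
$\psi_k(x)=\sqrt2\cos(\pi kx)$. It also works for the Volterra-type operators
of~\cite[Proposition 3.4]{KS}. For these, $\beta=1$ and
$aF'+bF=\sum_ku_k\lambda_k^{-1/2}\phi_k$, with $1/a$ and $b$ bounded.
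\end{remark}

We write
\[
\omega=2\beta+2\gamma,\qquad m=n^{1/\omega},\qquad r=m\wedge p.
\]
As before, $T$ is the third derivative at the mode in the coordinates
$z=\D_G(\theta-\map)$.

\subsection{Optimized TV bounds and comparison to prior work}\label{sec:invres}

\begin{theorem}\label{thm:inv}
Let Assumption~\ref{ass} hold, and let
$\U=\{\theta:\max_j|R_j^\top(\theta-\map)|\le\delta\}$ for a sufficiently small
constant $\delta>0$.
\begin{enumerate}
\item[(i)] If $\omega>1$ and $\omega\ge\lambda$, then $B(\U)\lesssim r/\sqrt n$
and $\TV^*(f)\lesssim r/\sqrt n$. The norm $v\mapsto\|Rv\|_{\ell_4}$ gives these
bounds.
\item[(ii)] If $\omega>\max(2,\lambda+1)$, then some $\D$ with
$\|\D_G^{-1}\D\|=1$ satisfies $\tau_3(\D)\lesssim\sqrt{r/n}$ and
$\pe(\D)\lesssim r$.
\item[(iii)] Let $h(t)=e^t$, $\psi_k(x)=\sqrt2\cos(\pi kx)$ and $\omega\ge2$. If
$r$ exceeds a sufficiently large constant, then
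\[
\TV(\pi_f,\gamma_f)\asymp\TV^*(f)\asymp B(\U)\asymp\frac r{\sqrt n},
\qquad\text{whereas}\qquad \Bm(T)\gtrsim\frac{r^{3/2}}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

In the setting of (iii), the norm in (i) and the matrix in (ii) are thus both
optimal up to constants. Table~\ref{tab} compares them with the choice made
in~\cite{KS}. For the Volterra-type operators, part (i) and
Remark~\ref{rk:lambda} show that the LA error tends to zero uniformly in $p$ for
every $\gamma>0$. The corresponding result in~\cite{KS} requires $\gamma>1$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Choice & Order of the bound & Tends to zero when\\
\midrule
Matrix of~\cite[Corollary 3.8]{KS} & $n^{1/\omega+1/(2\omega-2)-1/2}$ & $\omega>2+\sqrt2$\\
Best matrix & $n^{3/(2\omega)-1/2}$ & $\omega>3$\\
Best norm (and true error) & $n^{1/\omega-1/2}$ & $\omega>2$\\
\bottomrule
\end{tabular}
\caption{Poisson data, cosine basis and $p\ge n$.}\label{tab}
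\end{table}

\appendix

\section{Proofs of the TV bounds}\label{app:TV}

Let $V(z)=f(z)-\|z\|^2/2$. For every $Q$, the density of $\pi_Q$ with respect to
$\gamma_Q$ is proportional to $e^{-V}$. Suppose $F\in C^3$ has $\nabla F(0)=0$
and $\nabla^2F(0)=0$, and that $N$ dominates $\{\nabla^3F(z):z\in\U\}$. Then
\begin{equation}\label{taylor}
\|\nabla F(z)\|=\Big\|\int_0^1(1-t)\nabla^3F(tz)[z,z]\,dt\Big\|
\le\tfrac12N(z)^2,\qquad z\in\U.
\end{equation}

\subsection{Upper bound}

We use the Lov\'asz--Simonovits inequality~\cite{LS}, in the form given
in~\cite{Gu}. For a log-concave probability measure $\mu$, a closed symmetric
convex set $K$ and $t\ge1$, it states that $\mu((tK)^c)\le\mu(K^c)^{(t+1)/2}$.

\begin{lemma}\label{lem:tail}
Let $\pi$ be a positive log-concave probability density, and let $\U$ be
admissible. If $\pi((\U/3)^c\mid\U)\le\delta<1/4$, then $\pi(\U^c)\le\delta$.
\end{lemma}

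\begin{proof}
It suffices to treat $\delta>0$. For $s\ge1$, put $x(s)=\pi(\U^c\mid s\U)$. This
function is continuous, with $x(1)=0$ and $x(s)\to\pi(\U^c)$ as $s\to\infty$.
Apply the inequality above to $\pi(\cdot\mid s\U)$, with $K=\U/3$ and $t=3$:
\[
x(s)\le\pi((\U/3)^c\mid s\U)^2\le(x(s)+\delta)^2.
\]
Since $\delta>4\delta^2$, the value $x(s)=\delta$ is impossible. So
$x(s)<\delta$ for all $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
Let $N$ dominate $\{\nabla^3f(z):z\in\U\}$, and write $b=\E N(Z)^2$ and
$\eta=\eta(\U)$. We show that $\TV(\pi_Q,\gamma_Q)\le4(b+\eta)$ for each $Q$. We
may assume $b+\eta<1/4$.

Let $\mu=\pi_Q(\cdot\mid\U)$ and $\nu=\gamma_Q(\cdot\mid\U)$. By (G1), both
$\gamma_Q(\U^c)$ and $\nu((\U/3)^c)$ are at most $\eta$. We have
$\nabla^2f_Q\succeq I/2$ on the convex set $\U$. The Pinsker and log-Sobolev
inequalities therefore give $\TV(\mu,\nu)^2\le\frac12\E_\nu\|\nabla V\|^2$;
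see~\cite{KGB} or~\cite[Lemma 2.8]{KS}. By~\eqref{taylor}, (G1) and (G3),
\[
\TV(\mu,\nu)^2\le\frac{\E N(Z)^4}{8(1-\eta)}\le b^2.
\]
It follows that $\mu((\U/3)^c)\le b+\eta$, and Lemma~\ref{lem:tail} gives
$\pi_Q(\U^c)\le b+\eta$. By the triangle inequality,
\[
\TV(\pi_Q,\gamma_Q)\le\pi_Q(\U^c)+\TV(\mu,\nu)+\gamma_Q(\U^c)\le2(b+\eta).\qedhere
\]
\end{proof}

\subsection{Lower bound}

Let $T=\nabla^3f(0)$ and $\chi(z)=T[z,z,z]/6$. For $0\prec\Sigma\preceq I$, put
$\sigma(\Sigma)^2=\E\chi(\Sigma^{1/2}Z)^2$. Wick's formula gives
\begin{equation}\label{wick}
\sigma(\Sigma)^2=\tfrac16\|T_\Sigma\|_F^2+\tfrac14\|\Sigma^{1/2}T[\Sigma]\|^2,
\end{equation}
where $T_\Sigma$ is $T$ composed with $\Sigma^{1/2}$ in each argument.

\begin{lemma}\label{lem:low}
There is an absolute $c_1\in(0,1)$ such that the following holds. If $\U$ is
admissible, $0\prec\Sigma\preceq I$, $0<s\le1$ and $Q=(s\Sigma)^{-1}-I$, then
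\[
3\TV(\pi_Q,\gamma_Q)\ge c_1\big(1\wedge s^{3/2}\sigma(\Sigma)\big)
-2s^{3/2}\Delta(\U)-\eta(\U).
\]
\end{lemma}

\begin{proof}
We compare $\pi_Q$ with its reflection $\check\pi_Q(z)=\pi_Q(-z)$, as is done for
skew-symmetric approximations~\cite{PDS}. Let $V_o(z)=(V(z)-V(-z))/2$. Then
$|\pi_Q-\check\pi_Q|=(\pi_Q+\check\pi_Q)\tanh|V_o|$. Since $\gamma_Q$ is
symmetric,
\[
\E_{\pi_Q}\tanh|V_o|=\TV(\pi_Q,\check\pi_Q)\le2\TV(\pi_Q,\gamma_Q).
\]
The integrand takes values in $[0,1]$, so
$\E_{\gamma_Q}\tanh|V_o|\le3\TV(\pi_Q,\gamma_Q)$.

Let $\rho=V_o-\chi$, which is the odd part of $V-\chi$. As $\tanh$ is
$1$-Lipschitz and bounded by $1$,
\[
\E_{\gamma_Q}\tanh|V_o|\ge\E_{\gamma_Q}\tanh|\chi|
-\E_{\gamma_Q}[|\rho|\mathbf 1_\U]-\eta(\U).
\]
Under $\gamma_Q=\mathcal N(0,s\Sigma)$, the cubic polynomial $\chi$ has $L^2$
norm $s^{3/2}\sigma(\Sigma)$. Gaussian hypercontractivity gives
$\E\chi^4\le3^6(\E\chi^2)^2$. By the Paley--Zygmund inequality, $|\chi|$ is at
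least half its $L^2$ norm with probability at least $(9/16)3^{-6}$. The first
term on the right is therefore at least $c_1(1\wedge s^{3/2}\sigma(\Sigma))$.

For the second term, let $M$ dominate $\{\nabla^3f(z)-T:z\in\U\}$.
By~\eqref{taylor} and the symmetry of $\U$, we have $\|\nabla\rho\|\le M^2/2$ on
$\U$. The odd function $\rho$ has mean zero under $\gamma_Q(\cdot\mid\U)$. Apply
(G2) to this measure, and then use (G1) and (G3):
\[
\E_{\gamma_Q}[\rho^2\mathbf 1_\U]\le\frac s4\,\E_{\gamma_Q}M^4
\le\frac54s^3\big(\E M(Z)^2\big)^2.
\]
Taking square roots and the infimum over $M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $c_0=c_1/66$. If $N$ dominates $T$ and $M$ dominates
$\{\nabla^3f(z)-T:z\in\U\}$, then the norm $(N^2+M^2)^{1/2}$ dominates
$\{\nabla^3f(z):z\in\U\}$. Hence $B(T)\le B(\U)\le B(T)+\Delta(\U)$.
Theorem~\ref{thm:opt} gives $H/3\le B(\U)\le3H$, and Theorem~\ref{thm:TV} gives
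the upper bound on $\TV^*(f)$.

Let the projection $P$ attain $\kappa(T)$, and set $\Sigma_1=(I+P)/2$.
By~\eqref{wick},
\[
\|T\|_F\le\sqrt6\,\sigma(I),\qquad \|T[I]\|\le2\sigma(I),\qquad
\|T[I+P]\|\le4\sqrt2\,\sigma(\Sigma_1).
\]
The sum of the three left sides is at least $H$. So $\sigma(\Sigma)\ge H/11$ for
$\Sigma=I$ or $\Sigma=\Sigma_1$. Apply Lemma~\ref{lem:low} with this $\Sigma$ and
$s=(1\vee H)^{-2/3}$, for which $s^{3/2}H=1\wedge H$. We obtain
\[
3\TV^*(f)\ge(c_1/11-3c_0)(1\wedge H)=(c_1/22)(1\wedge H).\qedhere
\]
\end{proof}

\section{Details of the comparison to prior work}\label{app:comp}

Call $A$ \emph{feasible} if it satisfies the constraints in~\eqref{Bmat}. Let
$\Gamma_{ij}=\sum_{k,l}T_{ikl}T_{jkl}$. Then $\Tr\Gamma=\|T\|_F^2$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{flat}
|T[u,v,w]|\le\|\Gamma^{1/2}u\|\,\|v\|\,\|w\|.
\end{equation}
This also holds for the trilinear extension of $T$ to complex vectors.

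\begin{proof}[Proof of Theorem~\ref{thm:mat}]
(i) If $\|\D\|=1$, then $\|T\|_\D^{1/2}\|\D\cdot\|$ dominates $T$. This gives the
first inequality. The third follows from~\eqref{single}.

For the second, let $\Gamma_\varepsilon=\Gamma+\varepsilon I$ and fix a unit
vector $v$. For $x\in\R^3$, define
\[
\Theta(x)=\sup\Big\{\big|T[\Gamma_\varepsilon^{-\zeta_1/2}v,
\Gamma_\varepsilon^{-\zeta_2/2}v,\Gamma_\varepsilon^{-\zeta_3/2}v]\big|:\
\zeta\in\mathbb C^3,\ \operatorname{Re}\zeta=x\Big\}.
\]
By the three lines theorem, $\Theta$ is log-convex. Imaginary powers of
$\Gamma_\varepsilon$ are unitary, so~\eqref{flat} and the symmetry of $T$ give
$\Theta\le1$ at the three coordinate vectors. Hence
$\Theta(\frac13,\frac13,\frac13)\le1$. As $v$ was arbitrary,
$A=\Gamma_\varepsilon^{1/3}$ is feasible. By H\"older's inequality,
\[
\|A\|^{1/2}\Tr A\le(\Tr\Gamma_\varepsilon)^{1/6}\,p^{2/3}(\Tr\Gamma_\varepsilon)^{1/3}.
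\]
The right side tends to $p^{2/3}\|T\|_F$ as $\varepsilon\to0$.

(ii) Write $t_i=T_{iii}$. The norm $N(v)=(\sum_it_i^2v_i^4)^{1/4}$ dominates $T$,
and $\E N(Z)^2\le(3\sum_it_i^2)^{1/2}\le\sqrt6$. A feasible $A$ has
$A_{ii}\ge t_i^{2/3}$. Thus $\|A\|\ge1$ and $\Tr A\ge p^{2/3}$.

(iii) Let $A$ be feasible for $T'$. Testing on the first block gives
$\|A\|\ge\|T\|^{2/3}$. Testing on the coordinate vectors of the second block
gives $\Tr A\ge p^2$. This proves the lower bound. Conversely,
$A=\|T\|^{2/3}I_p\oplus I_{p^2}$ is feasible, since
$a^{3/2}+b^{3/2}\le(a+b)^{3/2}$ for $a,b\ge0$. Because $1\le\|T\|\le p^{3/2}$, it
has $\|A\|=\|T\|^{2/3}$ and $\Tr A\le2p^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
If $W$ satisfies the constraints and $P$ is a projection, then
$\|T[P]\|^2\le\Tr(WP)\le\Tr W$. Hence $\kappa(T)^2\le s(T)$.

For the converse we use the little noncommutative Grothendieck inequality of
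Pisier, with the constant of Haagerup~\cite[Appendix]{Ha}. Let $\Lambda$ be a
linear map from complex $p\times p$ matrices, with the operator norm, into a
Hilbert space. Then there are positive semidefinite $\Omega_1,\Omega_2$ of trace
one such that
\[
\|\Lambda X\|^2\le\|\Lambda\|^2\big(\Tr(\Omega_1X^*X)+\Tr(\Omega_2XX^*)\big)
\quad\text{for all }X.
\]
Take $\Lambda X=T[X]=T[A_1]+\mathrm i\,T[A_2]$, where $A_1$ and $A_2$ are the
symmetrized entrywise real and imaginary parts of $X$. If $\|X\|\le1$, each $A_j$
is a difference of two matrices between $0$ and $I$. So
$\|\Lambda\|^2\le8\kappa(T)^2$. The matrix
$W=8\kappa(T)^2\operatorname{Re}(\Omega_1+\Omega_2)$ then satisfies the
constraints and has trace $16\kappa(T)^2$. The bounds on $B(T)$ follow from
Theorem~\ref{thm:opt}.
\end{proof}

\section{Proofs for the inverse problem}\label{app:inv}

We begin with the diagonal reduction of~\cite[Lemma 3.10]{KS}, for general
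weights. If $g_k\ge k^{\lambda-2\beta}$ for all $k$, then
\begin{equation}\label{diag}
\nabla^2L(\map)+\diag(g_k)\asymp R^\top R+\diag(g_k)\asymp\diag(nk^{-2\beta}+g_k).
\end{equation}
Indeed, Assumption~\ref{ass}(c) gives $\nabla^2L(\map)\asymp R^\top R$.
Assumption~\ref{ass}(b) gives
$\pm(R^\top R-n\diag(\lambda_k))\preceq C\diag(g_k)$, and the two signs yield the
two halves of the second equivalence. When $\omega\ge\lambda$, we may take
$g_k=k^{2\gamma}$, and the left side of~\eqref{diag} is then $\D_G^2$.

\begin{proof}[Proof of Theorem~\ref{thm:inv}(i)]
Put $a_j=\D_G^{-1}R_j$ and $t_j=R_j^\top\map$. By~\eqref{diag},
Assumption~\ref{ass}(a) and $\omega>1$,
\begin{equation}\label{lev}
\sum_ja_ja_j^\top\lesssim I,\qquad
\|a_j\|^2\lesssim\sum_{k\le p}\frac1{n+k^\omega}\lesssim\frac rn.
\end{equation}
In the coordinates $z$, we have $\U=\{\max_j|\langle a_j,z\rangle|\le\delta\}$ and
\[
\nabla^3f(z)[v,v]=\sum_jh'''(t_j+\langle a_j,z\rangle)\langle a_j,v\rangle^2a_j.
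\]
Take $\delta\le1$ so small that $h''(t_j+x)\ge h''(t_j)/2$ for all
$|x|\le\delta$. Then $\U$ is admissible.

Let $N(v)=(\sum_j\langle a_j,v\rangle^4)^{1/4}$, which is $\|R\cdot\|_{\ell_4}$
in the original coordinates. For any numbers $b_j$, \eqref{lev} gives
\[
\Big\|\sum_jb_j\langle a_j,v\rangle^2a_j\Big\|\lesssim\max_j|b_j|\,N(v)^2,\qquad
\E N(Z)^2\le\Big(3\sum_j\|a_j\|^4\Big)^{1/2}\lesssim\frac r{\sqrt n}.
\]
The function $h'''$ is bounded and Lipschitz on bounded sets. Together with a
union bound for $\eta$, this yields
\begin{equation}\label{three}
B(\U)\le\frac{Cr}{\sqrt n},\qquad \Delta(\U)\le\frac{C\delta r}{\sqrt n},\qquad
\eta(\U)\le2n\,e^{-\delta^2n/(Cr)},
\end{equation}
where $C$ does not depend on $\delta$. Since $n/r\ge n^{1-1/\omega}$, we have
$\eta(\U)\lesssim1/n$ for each fixed $\delta$. Now apply Theorem~\ref{thm:TV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(ii)]
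Choose $\xi$ with $1<\xi<\min(\omega-1,\omega-\lambda)$, and let
\[
\D^2=\nabla^2L(\map)+\diag(g_k),\qquad g_k=k^{2\gamma}\big(1\wedge(m/k)^\xi\big).
\]
Then $\D^2\preceq\D_G^2$, with equality of the quadratic forms at the first
coordinate vector. So $\|\D_G^{-1}\D\|=1$. Also
$g_k\ge k^{2\gamma-\xi}\ge k^{\lambda-2\beta}$, so~\eqref{diag} applies to both
matrices. For $k>m$ we have $k^{2\beta}g_k=n(k/m)^{\omega-\xi}$. Therefore
\begin{align*}
\pe(\D)&\lesssim\sum_{k\le p}\frac{n+k^{2\beta}g_k}{n+k^\omega}
\lesssim r+\sum_{m<k\le p}(m/k)^\xi\lesssim r,\\
\|\D^{-1}R_j\|^2&\lesssim\sum_{k\le p}\frac1{n+k^{2\beta}g_k}
\le\frac1n\Big(r+\sum_{m<k\le p}(m/k)^{\omega-\xi}\Big)\lesssim\frac rn.
\end{align*}
For $\theta\in\U$, it follows that
$|\nabla^3f(\theta)[v,v,v]|\lesssim\max_j|R_j^\top v|\,\|Rv\|^2
\lesssim\sqrt{r/n}\,\|\D v\|^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(iii)]
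By Remark~\ref{rk:lambda} we may take $\lambda=2$, so part (i) applies. Note that
$r\le\sqrt n$. We test $T$ on a family of narrow bumps. Let
$\ell=\lfloor r\rfloor$. For $x\in[0,1]$, let $v_x\in\R^p$ have coordinates
$\lambda_k^{-1/2}(1-\frac k{\ell+1})\psi_k(x)$ for $k\le\ell$, and zero
otherwise. Then
\[
R_j^\top v_x=\frac{\Phi(x-j/n)+\Phi(x+j/n)}2-1,\qquad
\Phi(t)=1+2\sum_{k=1}^\ell\Big(1-\frac k{\ell+1}\Big)\cos(\pi kt).
\]
The Fej\'er kernel $\Phi$ is nonnegative, and $\Phi(t)\ge\ell/2$ for
$|t|\le1/(3\ell)$. Thus $R_j^\top v_x\ge-1$ for all $j$, and
$R_j^\top v_x\ge\ell/4-1$ for at least $\lfloor n/(3\ell)\rfloor$ indices $j$.
Since $h'''(t_j)=e^{t_j}\asymp1$, for large $r$ we get
\[
\sum_jh'''(t_j)(R_j^\top v_x)^3\ge c'nr^2-C'n\gtrsim nr^2.
\]
Put $z_x=\D_Gv_x/\sqrt n$. We claim that
\begin{equation}\label{bumps}
T[z_x,z_x,z_x]\gtrsim\frac{r^2}{\sqrt n},\qquad \|z_x\|^2\lesssim r,\qquad
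\int_0^1z_xz_x^\top\,dx\lesssim I.
\end{equation}
The first bound restates the preceding display. For the others, let
$E=\diag(\lambda_k^{-1/2}\mathbf 1_{k\le\ell})$ and write $v_x=Eu_x$, with $u_x$
supported on the first $\ell$ coordinates. Then $\|u_x\|^2\le2\ell$ and
$\int u_xu_x^\top dx\preceq I$. Moreover $\|\D_GE\|^2\lesssim n$ by~\eqref{diag},
because $k^\omega\le n$ for $k\le\ell$. This proves~\eqref{bumps}.

If $A$ is feasible in~\eqref{Bmat}, then
\[
r^2/\sqrt n\lesssim(z_x^\top Az_x)^{3/2}\lesssim\sqrt r\,\|A\|^{1/2}\,z_x^\top Az_x.
\]
Integrating over $x$ gives $\|A\|^{1/2}\Tr A\gtrsim r^{3/2}/\sqrt n$, which is
the lower bound on $\Bm(T)$.

Similarly, \eqref{flat} and~\eqref{bumps} give
$r^4/n\lesssim r^2z_x^\top\Gamma z_x$. Integrating over $x$ gives
$\|T\|_F\gtrsim r/\sqrt n$, with a constant independent of $\delta$. In view
of~\eqref{three}, condition~\eqref{slow} therefore holds once $\delta$ is small
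and $r$ is large. Finally, Lemma~\ref{lem:low} with $\Sigma=I$ and $s=1$ gives
\[
3\TV(\pi_f,\gamma_f)\ge c_1\big(1\wedge\|T\|_F/\sqrt6\big)
-2C\delta r/\sqrt n-\eta(\U).
\]
Since $r\le\sqrt n$, the first term is at least a constant times $r/\sqrt n$.
Choose $\delta$ small, and then $r$, and hence $n$, large. This gives
$\TV(\pi_f,\gamma_f)\gtrsim r/\sqrt n$. Also
$B(\U)\ge\|T\|_F/3\gtrsim r/\sqrt n$. The matching upper bounds are part (i).
\end{proof}

\end{document}
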